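# A SHORT PROOF OF DUNN'S CONVERGENCE RATES FOR A RELAXED PICARD PROCESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dunn gave a residual-dependent relaxation rule for set-valued self-maps of a convex subset of Hilbert space that satisfy a monotonicity condition at a point $\bar x$. For a branch that is bounded on bounded sets, the error is $O(n^{-1/2})$. It is $o(n^{-1/2})$ if the branch also fixes $\bar x$ and is continuous there, and it decays geometrically under a Lipschitz-type condition at $\bar x$. These results are proved here, with Dunn's constants, by making three substitutions in one linear inequality. The argument needs no auxiliary lemma and no nonlinear recursion.

## 1. Introduction

Throughout, $H$ is a real or complex Hilbert space, $X\subset H$ is convex, and $T:X\to 2^X$ is a map for which there are a point $\bar x\in X$ and a constant $C<1$ with

$$\operatorname{Re}\langle \xi-\bar x,\;x-\bar x\rangle\le C\|x-\bar x\|^2\qquad(x\in X,\ \xi\in Tx).\tag{1.1}$$

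Given a single-valued branch $\tilde T$ of $T$ and a point $x_0\in X$, one approximates $\bar x$ by

$$x_{n+1}=x_n+\omega_nR_n,\qquad R_n=\tilde Tx_n-x_n.\tag{1.2}$$

When $T$ has bounded range, suitable step lengths $\omega_n$ of order $1/n$ give an error of order $n^{-1/2}$; see Bruck [1] and Dunn [2]. Small constant step lengths, which go back to Zarantonello [8], give geometric convergence when, for some $K\ge0$,

$$\|\tilde Tx-\bar x\|\le K\|x-\bar x\|\qquad(x\in X).\tag{1.3}$$

Dunn [3] found one rule that achieves both rates without knowledge of $K$. It essentially contains a scheme of Williamson [6] as a special case. Fix a real $\theta\ne0$, write $a=1-C$ and $\bar\omega=\min\{1,1/(2a)\}$, start from $\beta_0=1$, and set

$$\omega_n=\begin{cases}\min\{\bar\omega,\ a\theta^2\beta_n/\|R_n\|^2\},&R_n\ne0,\\ 0,&R_n=0,\end{cases}\tag{1.4A}$$

$$\beta_{n+1}=(1-2a\omega_n)\beta_n+\omega_n^2\|R_n\|^2/\theta^2.\tag{1.4B}$$

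The squared error is at most a fixed multiple of $\beta_n$, so the problem is to estimate $\beta_n$. The proof in [3], which is the only earlier proof of the full result known to me, inserts (1.4A) into (1.4B). It examines three cases to show that $\beta_n$ does not increase. It then derives a nonlinear inequality $\beta_{n+1}\le\beta_n-q_n\beta_n^2$, where $q_n$ depends on both $\beta_n$ and $R_n$, and solves this inequality in a separate lemma by passing to reciprocals.

The proof below avoids these steps. Dunn chose $\omega_n$ to minimize the right side of (1.4B) when $R_n\neq0$, but his rate estimates use the formula for the minimizer rather than its minimality. By minimality, *any* admissible trial step gives an upper bound for $\beta_{n+1}$, and that bound is linear in $\beta_n$ and $\|R_n\|^2$. The zero step shows that $\beta_n$ does not increase. A harmonic step gives a telescoping sum which contains both the $O$ and the $o$ estimate. Under (1.3), a constant step gives the geometric estimate.

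The ingredients are known. The reduction to $\beta_n$ and the bounds on the residuals are Dunn's, and are proved again below. Comparing an optimized step with a prescribed one is standard for the conditional gradient method (see [4]). Yousefian, Nedić and Shanbhag [7, Proposition 2] make such a comparison for a recursion like (1.4B), with a constant in place of $\|R_n\|$. Telescoping with quadratic weights is a familiar way to analyze harmonic steps such as Bruck's; the form used here follows Lacoste-Julien, Schmidt and Bach [5, §3.2]. The contribution of this note is to show that these devices replace the nonlinear analysis in [3] with no loss in the conclusions or constants.

## 2. Results

Write $E_n=x_n-\bar x$ and

$$A=a\bar\omega=\min\{a,\tfrac12\},\qquad B=\max\{\theta^2,\|E_0\|^2\},\qquad t_n=a\omega_n,\qquad r_n=\frac{\|R_n\|^2}{a^2\theta^2}.$$

Then (1.4B) reads $\beta_{n+1}=(1-2t_n)\beta_n+t_n^2r_n$. By induction, $\beta_n>0$ and $0\le\omega_n\le\bar\omega$. In particular $1-2t_n\ge0$, and $x_n\in X$ by convexity.

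If $R_n\ne0$, the convex parabola $t\mapsto(1-2t)\beta_n+t^2r_n$ has its vertex at $\beta_n/r_n$. Its minimum on $[0,A]$ is therefore attained at $\min\{A,\beta_n/r_n\}$, which equals $t_n$. Hence

$$\boxed{\ \beta_{n+1}\le(1-2t)\beta_n+t^2r_n\quad\text{for every }t\in[0,A]\ }\qquad(R_n\ne0).\tag{2.1}$$

**Theorem 2.1** (Dunn [3, Theorem 2.1]). *Assume (1.1), let $\tilde T$ be bounded on bounded subsets of $X$, and let the iterates be defined by (1.2) and (1.4). Then $\{\beta_n\}$ is positive and nonincreasing, $\{R_n\}$ is bounded, and*

$$\|E_n\|^2\le B\beta_n\qquad(n\ge0).\tag{2.2}$$

*If $R_N=0$ for some $N$, then $x_n=\bar x$ for all $n\ge N$. Otherwise, for every finite $d\ge\sup_n\|R_n\|$,*

$$\beta_n\le\frac1{1+qn}\quad(n\ge0),\qquad q=\min\Big\{A,\frac{a^2\theta^2}{d^2}\Big\}.\tag{2.3}$$

*In either case $\|E_n\|=O(n^{-1/2})$. If in addition $\tilde T\bar x=\bar x$ and $\tilde T$ is continuous at $\bar x$, then $\|E_n\|=o(n^{-1/2})$.*

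**Proof.** Condition (1.1) gives $\operatorname{Re}\langle R_n,E_n\rangle\le-a\|E_n\|^2$. Expanding the square of $E_{n+1}=E_n+\omega_nR_n$ therefore yields

$$\|E_{n+1}\|^2\le(1-2t_n)\|E_n\|^2+\theta^2t_n^2r_n.$$

Since $\|E_0\|^2\le B$ and $\theta^2\le B$, (2.2) follows by induction. If $R_N=0$, the inner product inequality forces $E_N=0$, and (1.2) and (1.4) leave $x_n$ and $\beta_n$ unchanged from then on.

Taking $t=0$ in (2.1) now shows that $\{\beta_n\}$ is nonincreasing. So $\{x_n\}$ is bounded by (2.2), and $\{R_n\}$ is bounded by the hypothesis on $\tilde T$.

For the rates, we may suppose that no $R_n$ vanishes. Let $m=1/q$, so that $m\ge1/A\ge2$ and $r_n\le m$. Take $t=1/(m+n+1)$ in (2.1) and multiply by $(m+n+1)(m+n)$. The coefficient of $r_n$ is then less than $1$, so

$$(m+n+1)(m+n)\,\beta_{n+1}\le(m+n)(m+n-1)\,\beta_n+r_n.$$

Summing gives

$$(m+n)(m+n-1)\,\beta_n\le m(m-1)+\sum_{k<n}r_k.\tag{2.4}$$

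The right side is at most $m(m+n-1)$. Thus $\beta_n\le m/(m+n)$, which is (2.3), and $\|E_n\|=O(n^{-1/2})$ by (2.2).

In particular $x_n\to\bar x$. If $\tilde T$ fixes $\bar x$ and is continuous there, then $r_n\to0$, so the arithmetic means of the $r_n$ also tend to $0$. By (2.4),

$$n\beta_n\le\frac{m^2}{n}+\frac1n\sum_{k<n}r_k\longrightarrow0,$$

and (2.2) gives $\|E_n\|=o(n^{-1/2})$. Q.E.D.

**Theorem 2.2** (Dunn [3, Theorem 2.2]; see Note 2.2). *Under the hypotheses of Theorem 2.1, assume also (1.3), and let*

$$\mu=1-\min\Big\{A,\frac{a^2\theta^2}{B(K+1)^2}\Big\}<1.\tag{2.5}$$

*Then $\beta_n\le\mu^n$ whenever $R_0,\dots,R_{n-1}$ are all nonzero, and $\|E_n\|^2\le B\mu^n$ for every $n\ge0$.*

**Proof.** By the triangle inequality, (1.3) and (2.2),

$$\|R_n\|^2\le(K+1)^2\|E_n\|^2\le(K+1)^2B\beta_n.$$

So $t=1-\mu$ lies in $[0,A]$ and satisfies $tr_n\le\beta_n$. When $R_n\ne0$, (2.1) therefore gives $\beta_{n+1}\le(1-t)\beta_n=\mu\beta_n$. This proves the first assertion. The second follows from (2.2), since the error is zero once a residual vanishes. Q.E.D.

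**Note 2.1.** The restriction $\bar\omega\le1$ served only to keep the iterates in $X$. When $X$ is an affine subspace, the same proofs apply with $\bar\omega=1/(2a)$ and $A=\frac12$. This recovers the extension in [3, Note 2.2].

**Note 2.2.** Two points in the statement of Theorem 2.2 need comment.

First, in the copy of [3] available to me, formula (2.11B) has $1-C$ where (2.5) has $a^2=(1-C)^2$. The proof in [3] produces the square, and the version without it is false. Take $X=H=\mathbb C$, $\tilde Tx=(0.9+i)x$, $\bar x=0$, $C=0.9$, $K=2$ and $x_0=\theta=1$. Then $t_n=1/101$ and $\|E_n\|^2=\beta_n=(100/101)^n$ for all $n$, whereas the first power would give $\mu=89/90<100/101$.

Second, [3] writes (1.3) as a bound on a quotient and applies it at every iterate. It must be understood to include $x=\bar x$, as it does here. Otherwise one could take $X=H=\mathbb R$, $\tilde T0=10$, $\tilde Tx=0$ for $x\ne0$, $x_0=\bar x=0$, $C=0$ and $K=\theta=1$. This would give $\beta_1=99/100>3/4=\mu$.
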